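# On Greedy Splitting and Optimal Rates for Oblique CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oblique regression trees split along arbitrary hyperplanes, so their leaves can follow the level sets of a smooth function. The best such tree with $N$ leaves has squared error of order $N^{-4/(d+1)}$, against $N^{-2/d}$ for axis-aligned trees. Whether greedy splitting achieves this order has been unknown, even in the plane and with infinite data. We prove that in the plane it does, and that oblique CART with an impurity threshold has risk $n^{-4/7}$ up to logarithms. This holds for every analytic regression function and for generic smooth ones. In dimension $d\ge3$ we obtain the corresponding rate $n^{-4/(d+5)}$ when each greedy step fits a subtree of bounded size. We make no assumption on the fitted tree. For nondegenerate functions, no honest convex partition has a better exponent, and no honest axis-aligned tree converges faster than $n^{-2/(d+2)}$.

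## 1 Introduction

Splits on linear combinations of the covariates were part of the original CART methodology (Breiman et al., 1984), and many algorithms for finding them have followed (e.g., Murthy et al., 1994). The same recursion is used in image coding under the names binary space partitioning and geometric wavelets (Radha et al., 1996; Dekel and Leviatan, 2005). In each case a convex cell is cut by the hyperplane that most reduces the squared error.

The theory of this recursion is limited. Zhan et al. (2022) prove consistency. Cattaneo et al. (2024) obtain logarithmic rates for ridge expansions, and polynomial rates under additional assumptions on the fitted tree. Dekel and Leviatan (2005) bound the approximation error by smoothness norms defined through the tree itself. Recent approximation bounds for oblique trees with linear leaves (Li et al., 2026) show that good trees exist, without showing that the algorithm finds them.

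Approximation theory indicates how much could be gained. Kochurov (1995) in the plane, and Davydov (2012) in general, showed that piecewise constants on $N$ convex cells approximate a smooth function with squared error $O(N^{-4/(d+1)})$. For large $d$ this exponent is almost twice that of a regular grid. Davydov's partition is built from the gradient of the function, which a greedy tree does not know. We therefore ask:

> *Does greedy oblique splitting attain the rate of the best convex partition, and so outperform every axis-aligned tree, on functions with no low-dimensional structure?*

For $d=2$ we show that it does, with no change to the splitting rule (Theorem 3.1). For $d\ge3$ we show that it does when each step fits a subtree with $M$ leaves, where $M$ does not depend on $n$ (Theorem 4.1). For single splits and $d\ge3$ we prove a polynomial rate but leave the sharp exponent open.

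Two things have to be established.

(a) *Small error in the leaves.* A cell in which no split helps must contain little variation of the regression function.

(b) *Few leaves.* The recursion must not spend its splits on cells that have little mass for the variation they contain.

The first follows from a compactness argument. The second is harder, because the split criterion is affine invariant and has no preference for any cell shape. We allow badly shaped cells to occur and show that the recursion corrects them. On such a cell the rescaled regression function is nearly degenerate, and greedy steps reduce the error of a degenerate function faster than the target rate requires.

## 2 Setup and preliminaries

### 2.1 Regression model

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a convex body. We observe $n\ge2$ independent copies of $(X,Y)$, where $Y=f(X)+\xi$.

**Assumption 2.1 (Design and noise).** The law $P$ of $X$ has a continuous, strictly positive density $\rho$ on $\Omega$. The noise satisfies $\mathbb E[e^{z\xi}\mid X]\le e^{\sigma^2z^2/2}$ for all $z\in\mathbb R$.

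**Assumption 2.2 (Finite type).** For some $m\ge2$ and $\Lambda<\infty$, the function $f$ is $C^{m+1}$ near $\Omega$, and its directional derivatives satisfy
$$|\partial_v^{m+1}f(x)|\le\Lambda\sum_{j=1}^m|\partial_v^jf(x)|\qquad\text{for all }x\in\Omega,\ |v|=1.$$

Both assumptions are in force throughout. Section 5 shows that the second holds for all analytic functions and for generic smooth functions.

### 2.2 Notation

We write $\|\cdot\|$ for the $L^2(P)$ norm, $P_n$ for the empirical law of the covariates, and $\mathbb B$ for the unit ball. Constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,\Omega,\rho,f,\sigma$. Unless we say otherwise, they may also depend on the block size $M$ defined below. We set
$$p=\frac{d+1}{d+5}.$$

### 2.3 Cells, blocks and impurity decrease

A *cell* is a convex Borel subset $A$ of $\Omega$. Let $\bar f_A$ be the $P$-mean of $f$ on $A$, and $\bar Y_A$ the sample mean of the responses in $A$. Means over null or empty cells are zero. Put
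$$V(A)=\int_A(f-\bar f_A)^2\,dP .$$

An *$M$-block* of $A$ is a partition $\Pi$ of $A$ into at most $M$ cells by recursive hyperplane splits. In particular, a $2$-block is a single split. The population and empirical impurity decreases of a block are
$$\Delta(A,\Pi)=\sum_{B\in\Pi}P(B)(\bar f_B-\bar f_A)^2=V(A)-\sum_{B\in\Pi}V(B),$$
$$\widehat\Delta(A,\Pi)=\sum_{B\in\Pi}P_n(B)(\bar Y_B-\bar Y_A)^2 .$$
We write $\Delta_{\max}(A)$ for the supremum of $\Delta(A,\Pi)$ over $M$-blocks.

### 2.4 Oblique CART

**OCART$(M,\delta)$.** Start from $\Omega$. In a cell $A$, find an $M$-block maximizing $\widehat\Delta(A,\cdot)$, breaking ties by any measurable rule. If its impurity decrease is at least $\delta$, divide $A$ by this block and recurse. Otherwise $A$ is a leaf, and the estimate $\hat f$ equals $\bar Y_A$ on it.

For $M=2$ this is oblique CART with the minimum impurity decrease stopping rule. For larger $M$ it is a form of stepwise lookahead (Donick and Lera, 2021). The *honest* version computes the leaf averages from an independent sample of size $n$.

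We also need a population counterpart. For $0\le\eta\le1/2$, a possibly infinite tree is *$\eta$-greedy* if every cell with $V(A)>0$ is divided by an $M$-block satisfying
$$\Delta(A,\Pi)\ge(1-\eta)\Delta_{\max}(A),$$
and every cell with $V(A)=0$ is a leaf. Each block counts as one level of the tree.

### 2.5 Concentration of the impurity decrease

**Lemma 2.3 (Uniform concentration).** Fix $r\ge1$. With probability at least $1-Cn^{-2}$,
$$\big|\widehat\Delta(A,\Pi)^{1/2}-\Delta(A,\Pi)^{1/2}\big|\lesssim\sqrt{\frac{r\log n}{n}},\qquad P(A)(\bar Y_A-\bar f_A)^2\lesssim\frac{r\log^2n}{n},$$
whenever $A$ and the pieces of the $M$-block $\Pi$ are intersections of $\Omega$ with at most $r$ half-spaces.

Xu et al. (2026) proved the square-root comparison for axis-aligned splits. Appendix A adapts their argument to polytopes.

### 2.6 Normalized cells

Suppose $V(A)>0$. By John's theorem there is an affine map $T$ such that the closure $K_A$ of $T^{-1}A$ satisfies $\mathbb B\subset K_A\subset d\,\mathbb B$. Then $|\det T|\asymp P(A)$. Define
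$$\tau(A)=\sqrt{\frac{V(A)}{P(A)}},\qquad g_A=\frac{f\circ T-\bar f_A}{\tau(A)},\qquad \rho_A=\frac{|\det T|}{P(A)}\,\rho\circ T .$$
The density $\rho_A$ on $K_A$ is bounded above and below by positive constants. Under it, $g_A$ has mean zero and variance one.

**Lemma 2.4 (Inverse inequality).** There is a constant $C_0$, independent of $A$, that bounds $g_A$ and its derivatives of order at most $m+1$ on $K_A$. Moreover, for every unit vector $v$, the function $E_v=\sum_{j=1}^m(\partial_v^jg_A)^2$ satisfies $E_v(x)\le C_0E_v(y)$ whenever $x,y\in K_A$ differ by a multiple of $v$.

**Lemma 2.5 (Sufficient decrease and balance).** There are $\lambda,\beta\in(0,1)$ with the following properties. Every cell with $V(A)>0$ has a split with $\Delta\ge\lambda V(A)$. Every split of such a cell with $\Delta\ge\lambda V(A)/2$ is *$\beta$-balanced*, meaning that both children have mass at least $\beta P(A)$.

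Both lemmas are proved in Appendix B. The first part of Lemma 2.5 is the sufficient impurity decrease condition of Chi et al. (2022). For axis-aligned splits it fails even for the polynomial $x_1x_2$ under the uniform law on $[-1,1]^2$. For oblique splits it follows from finite type.

## 3 Optimal rates for oblique CART in the plane

To see where the rate comes from, take a cell of width $h$ along a level set of $f$ and thickness $h^2$ across it. The function varies by about $h^2$ on this cell, so $P(A)\asymp h^{d+1}$ and $V(A)\asymp h^{d+5}$. The ratio
$$\chi(A)=\frac{P(A)}{V(A)^p}=\left(\frac{P(A)^2}{\tau(A)^{d+1}}\right)^{2/(d+5)}\tag{1}$$
is then of order one. If $\chi$ were bounded below on all cells, only about $\delta^{-p}$ cells could have $V\ge\delta$, and stopping at $\delta$ would leave an error of $\delta^{1-p}$. The next theorem reaches this conclusion without such a bound.

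**Theorem 3.1 (Upper bound in the plane).** Let $d=2$ and $M=2$.

(i) For $0<\delta\le1$, stop a $0$-greedy tree at the cells with $\Delta_{\max}<\delta$. It has at most $C\delta^{-3/7}$ leaves and squared approximation error at most $C\delta^{4/7}$. Thus at most $N$ leaves suffice for squared error $CN^{-4/3}$.

(ii) Let $\delta=(\log n)^3/n$. For all large $n$, the ordinary and honest OCART$(2,\delta)$ estimators satisfy
$$\mathbb E\|\hat f-f\|^2\lesssim\left(\frac{(\log n)^3}{n}\right)^{4/7}.$$

### 3.1 Proof of Theorem 3.1

The following property takes the place of a lower bound on $\chi$. We formulate it, and carry out the proof, for general $d$ and $M$.

**Definition 3.2 (Self-correction).** The $M$-blocks are *self-correcting* if there are $\eta\in(0,1/2]$, $\chi_0>0$ and $J\in\mathbb N$ with the following property. Whenever $V(A)>0$ and $\chi(A)\le\chi_0$, every $\eta$-greedy tree rooted at $A$ has a level $j\in\{1,\dots,J\}$ with
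$$\sum_{B\text{ at level }j}V(B)^p\le\tfrac12V(A)^p .$$

**Lemma 3.3 (Counting cells).** If the $M$-blocks are self-correcting, then for $0<\delta\le1$ every $\eta$-greedy tree rooted at $\Omega$ has at most $C\delta^{-p}$ cells with $V\ge\delta$.

**Lemma 3.4 (Self-correction in the plane).** For $d=2$, single splits are self-correcting.

These lemmas are proved in Appendices C and D. The second is the main step. As $\chi(A)\to0$, the function $g_A$ comes to depend on one linear coordinate. We show that greedy splitting of such a function makes only finitely many cuts that are not parallel to its level lines. After those cuts the recursion is one-dimensional, and its exponent $1/3$ is smaller than $p=3/7$.

*Proof of Theorem 3.1.* Take $\eta$ from Definition 3.2. In part (i), every divided cell has $V\ge\delta$, so Lemma 3.3 bounds the number of leaves by $C\delta^{-p}$. By Lemma 2.5 each leaf has $V\le\delta/\lambda$. The error is therefore at most $C\delta^{1-p}$. We turn to part (ii).

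**Step 1: Fix a good event.** Choose $j_n\asymp\log n$ with $(1-\lambda/2)^{j_n}V(\Omega)<\delta/4$. Work on the event of Lemma 2.3 with $r=M(j_n+1)$, for both samples in the honest case. For cells at level at most $j_n$, the square roots of $\widehat\Delta$ and $\Delta$ differ by at most $\varepsilon_n=C\log n/\sqrt n$. For large $n$ we have $\varepsilon_n\le\eta\sqrt\delta/8$.

**Step 2: Accepted blocks are nearly optimal.** Suppose a cell $A$ at level at most $j_n$ is divided by $\widehat\Pi$. The stopping rule and empirical optimality give
$$\Delta(A,\widehat\Pi)^{1/2}\ge\max\big\{\sqrt\delta-\varepsilon_n,\ \Delta_{\max}(A)^{1/2}-2\varepsilon_n\big\}.$$
The first bound yields $V(A)\ge\Delta_{\max}(A)\ge\delta/4$. The second then yields
$$\Delta(A,\widehat\Pi)\ge(1-\eta/2)^2\Delta_{\max}(A)\ge(1-\eta)\Delta_{\max}(A).$$
By Lemma 2.5, each level multiplies $V$ by at most $1-\lambda/2$. Hence no cell at level $j_n$ is divided, and Step 1 covers the whole fitted tree.

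**Step 3: Count the leaves.** By Step 2, the fitted tree extends to an $\eta$-greedy tree, and its divided cells have $V\ge\delta/4$. By Lemma 3.3 it has at most $C\delta^{-p}$ leaves.

**Step 4: Bound the loss on a leaf.** A leaf $A$ has $\Delta_{\max}(A)^{1/2}\le\sqrt\delta+\varepsilon_n$, so $V(A)\le4\delta/\lambda$. With the second inequality of Lemma 2.3,
$$\int_A(\hat f-f)^2\,dP=V(A)+P(A)(\bar Y_A-\bar f_A)^2\lesssim\delta .$$

**Step 5: Take expectations.** On the good event, $\|\hat f-f\|^2\lesssim\delta^{1-p}$. In all cases the loss is at most $(2\|f\|_\infty+\max_i|\xi_i|)^2$, which has second moment $O(\log^2n)$. By Cauchy–Schwarz, the complement of the good event contributes $O(\log n/n)$. ∎

**Remark 3.5 (Relation to earlier arguments).** Iterating the sufficient decrease condition over depth gives an exponent that depends on $\lambda$ (Chi et al., 2022; Mazumder and Wang, 2023). Xu et al. (2026) avoid this for axis-aligned CART by using the threshold to bound the gain from below at divided cells and from above at leaves. Steps 2 and 4 use that device. Their analysis also relies on a lower bound on the side lengths along every path, and self-correction is our substitute for it. The idea that greedy refinement repairs cell shapes appears in Mirebeau and Cohen (2012), who treat piecewise linear approximation of strictly convex functions with three candidate cuts per triangle.

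## 4 Optimal rates in higher dimensions

**Theorem 4.1 (Upper bound with bounded lookahead).** Let $d\ge2$. There is $M_0=M_0(d,\Omega,\rho,m,\Lambda)$ such that the following hold for every fixed $M\ge M_0$.

(i) For $0<\delta\le1$, a $0$-greedy tree stopped at $\Delta_{\max}<\delta$ has at most $C\delta^{-p}$ leaves and squared error at most $C\delta^{1-p}$. Thus at most $N$ leaves suffice for squared error $CN^{-4/(d+1)}$.

(ii) With $\delta=(\log n)^3/n$ and $n$ large, the ordinary and honest OCART$(M,\delta)$ estimators satisfy
$$\mathbb E\|\hat f-f\|^2\lesssim\left(\frac{(\log n)^3}{n}\right)^{4/(d+5)}.$$

In higher dimensions we measure degeneracy by the bordered Hessian determinant
$$\mathcal H_f=\det\begin{pmatrix}0&\nabla f^{\top}\\ \nabla f&\nabla^2f\end{pmatrix}.$$
It vanishes where the gradient or the Gauss curvature of the level set does. The chain rule and (1) give
$$|\mathcal H_{g_A}|=\frac{(\det T)^2}{\tau(A)^{d+1}}\,|\mathcal H_f\circ T|\asymp\chi(A)^{(d+5)/2}\,|\mathcal H_f\circ T|.\tag{2}$$

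**Lemma 4.2 (Approximation of nearly degenerate functions).** Let $K$ be a convex body with $\mathbb B\subset K\subset d\,\mathbb B$, and let the derivatives of $g$ of order at most three be bounded by $C_0$ on $K$. Suppose $|\mathcal H_g|\le L^{-2(d+1)}$ on $K$ for some $L\ge1$. Then $K$ has a block with at most $C_1L^{3d+2}$ pieces, on each of which $g$ varies by at most $C_1L^{-6}$. Here $C_1=C_1(d,C_0)$.

Davydov's construction would use about $L^{3d+3}$ pieces for this accuracy. Appendix E saves a factor of $L$ by stretching his cubes in a flat direction.

*Proof of Theorem 4.1.* Let $M\ge C_1$, $L=(M/C_1)^{1/(3d+2)}$ and $\eta=L^{-12}/2$. By (2), we can choose $\chi_0$ so that $\chi(A)\le\chi_0$ implies $|\mathcal H_{g_A}|\le L^{-2(d+1)}$. For such a cell, Lemmas 2.4 and 4.2 give
$$V(A)-\Delta_{\max}(A)\le C_1^2L^{-12}V(A).$$
The first block $\Pi$ of an $\eta$-greedy tree therefore has $\sum_{B\in\Pi}V(B)\le(C_1^2+1)L^{-12}V(A)$. By Hölder's inequality,
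$$\sum_{B\in\Pi}V(B)^p\le M^{1-p}\big((C_1^2+1)L^{-12}V(A)\big)^p=C_2L^{-4/(d+5)}V(A)^p,$$
where $C_2$ depends only on $d$ and $C_1$. For large $M$ the factor is at most $1/2$, so the blocks are self-correcting with $J=1$. The proof in Section 3.1 now applies. ∎

**Remark 4.3 (Single splits for $d\ge3$).** Lemma 2.5 alone shows that a split in an $\eta$-greedy tree satisfies
$$\sum_BV(B)^q\le2^{1-q}(1-\lambda/2)^qV(A)^q\qquad(0<q\le1).$$
The factor is below one for some $q<1$, so at most $C\delta^{-q}$ cells have $V\ge\delta$. Steps 1–5 then give the polynomial rate $\delta^{1-q}$ for ordinary oblique CART in every dimension.

**Remark 4.4 (Computation and constants).** For fixed $d$ and $M$, exhaustive search takes time $n^{O(dM)}$. The value of $M_0$ in our proof is large, and the constants obtained by compactness are not explicit.

## 5 Sufficient conditions for finite type

**Proposition 5.1 (Functions of finite type).** Assumption 2.2 holds in each of the following cases.

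(i) The function $f$ is real analytic near $\Omega$.

(ii) The function $f$ is $C^{m+1}$ near $\Omega$ with $m\ge2$, and $\partial_vf(x),\dots,\partial_v^mf(x)$ never vanish together for $x\in\Omega$ and $|v|=1$.

(iii) We have $f=f_0+q$, where $f_0$ is any $C^{2d+1}$ function near $\Omega$, and $q$ is a polynomial of degree at most $2d$ outside a Lebesgue null set depending on $f_0$.

Case (i) includes polynomials, finite Gaussian kernel expansions, and neural networks with analytic activations. Case (ii) includes $C^3$ functions with definite Hessian. Case (iii) is the sense in which the assumption is generic. The proof is in Appendix F.

## 6 Lower bounds for convex and axis-aligned partitions

**Theorem 6.1 (Lower bounds).** Suppose $\mathcal H_f$ is not identically zero on $\Omega$. Let $\gamma=4/(d+1)$ for partitions into convex cells, and $\gamma=2/d$ for partitions by axis-aligned boxes.

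(i) Every function that is constant on the cells of an $N$-cell partition has squared error at least $cN^{-\gamma}$.

(ii) Suppose $\operatorname{Var}(\xi\mid X)\ge\sigma_0^2>0$. Leaf averaging over any finite partition independent of the averaging sample has risk at least $c\,n^{-\gamma/(1+\gamma)}$, where $c$ also depends on $\sigma_0$.

The proof is in Appendix G. The two rates in (ii) are $n^{-4/(d+5)}$ and $n^{-2/(d+2)}$. Greedy growth therefore matches an oracle convex partition up to logarithms, and beats an oracle axis-aligned tree by a power of $n$.

Davydov (2012) proved that the convex-partition exponent is sharp for functions whose Hessian is somewhere definite. Tan et al. (2022) proved the axis-aligned risk bound for additive models. Theorem 6.1 puts both benchmarks under the hypotheses of our upper bounds.

## 7 Discussion

Greedy oblique splitting exploits second-order smoothness even though every leaf predicts a constant. The optimality we prove is relative to piecewise constant fits on convex partitions. Higher-order smoothers converge faster on the same functions. Our constants depend on $f$, and we claim no uniform bound over a $C^2$ ball.

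The main remaining question is whether $M=2$ suffices for $d\ge3$. By Lemma 3.3 it would be enough to prove self-correction. The limiting functions then need not depend on a single coordinate, so the argument of Appendix D does not apply.

## Appendix A: Proof of the concentration bound

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter function $S$, with probability at least $1-8S(2n)e^{-nu^2/4}$, every set $E$ in the class satisfies
$$|P_n(E)-P(E)|\le u\sqrt{\max\{P(E),P_n(E)\}}.$$

*Proof of Lemma 2.3.* Apply these inequalities to the sets $A\cap\{f>y\}$, $y\in\mathbb R$. This class has $S(2n)\le(2n+1)^{(d+1)r+1}$, so we may take $u=C\sqrt{r\log n/n}$. In particular, $|P_n(A)^{1/2}-P(A)^{1/2}|\le u$.

Put $F=\|f\|_\infty$ and $a=\max\{P(A),P_n(A)\}$. Let $\tilde f_A$ and $\bar\xi_A$ be the sample means of $f$ and $\xi$ in $A$. Integrating over $y\in[-F,F]$ gives $|(P_n-P)(f\mathbf 1_A)|\le3Fu\sqrt a$, and hence
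$$\sqrt a\,|\tilde f_A-\bar f_A|\le4Fu.$$

Given the design, $P_n(A)^{1/2}\bar\xi_A$ is sub-Gaussian with parameter $\sigma/\sqrt n$. A union bound over the at most $(n+1)^{(d+1)r}$ sample traces shows that, with probability $1-O(n^{-2})$, we have $P_n(A)^{1/2}|\bar\xi_A|\lesssim u$ for all $A$, and also $\max_i\xi_i^2\lesssim\log n$. Since $P(A)\le2P_n(A)+2u^2$, the second claim follows.

For $B\in\Pi\cup\{A\}$, set
$$z_B=P(B)^{1/2}(\bar f_B-\bar f_A),\qquad \hat z_B=P_n(B)^{1/2}(\bar Y_B-\bar f_A).$$
The bounds above give $|\hat z_B-z_B|\lesssim u$. We have $z_A=0$, $\Delta=\sum_{B\in\Pi}z_B^2$ and $\widehat\Delta+\hat z_A^2=\sum_{B\in\Pi}\hat z_B^2$. The triangle inequality in $\mathbb R^\Pi$ proves the first claim. ∎

## Appendix B: Proofs for normalized cells

*Proof of Lemma 2.4.* Write $g=g_A$ and $N_j=\sup\{|\partial_v^jg(x)|:x\in K_A,\ |v|=1\}$. The linear part of $T$ has norm at most $\operatorname{diam}\Omega$. Assumption 2.2 therefore gives
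$$|\partial_v^{m+1}g|\le\Lambda'\sum_{j=1}^m|\partial_v^jg|,\qquad\Lambda'=\Lambda\max\{1,\operatorname{diam}\Omega\}^m.\tag{3}$$

Fix $x\in K_A$ and $0<r\le1$. By convexity, $x+rz\in K_A$ for all $z\in\mathbb B-x$. On this unit ball, $z\mapsto g(x+rz)$ has $L^2$ norm $O(r^{-d/2})$. It differs there from its degree-$m$ Taylor polynomial at $z=0$ by $O(r^{m+1}N_{m+1})$.

The center of the ball lies in $d\,\mathbb B$, so equivalence of norms on polynomials gives $r^jN_j\lesssim r^{-d/2}+r^{m+1}N_{m+1}$ for $j\le m$. With (3),
$$\sum_{j=0}^mN_j\le Cr^{-m-d/2}+Cr\Lambda'\sum_{j=0}^mN_j .$$
A small fixed $r$ absorbs the last term. Then (3) bounds $N_{m+1}$, and polarization bounds the mixed derivatives.

Finally, (3) implies $|\partial_vE_v|\lesssim E_v$, and Grönwall's inequality gives the last claim. All constants depend only on $d,\Omega,\rho,m,\Lambda$. ∎

**Limits of normalized cells.** The densities $\rho_A$ are equicontinuous, because the maps $T$ are uniformly Lipschitz. By Lemma 2.4 and the theorems of Blaschke and Arzelà–Ascoli, any sequence $(K_{A_i},g_{A_i},\rho_{A_i})$ has a subsequence with a limit $(K,g,w)$. The bodies converge in Hausdorff distance. The densities, the functions and the derivatives of $g_{A_i}$ up to order $m$ converge locally uniformly in the interior of $K$. The limits are uniformly continuous, $w$ is bounded below, and $g$ has mean zero and variance one.

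**Limits of splits.** Suppose that convex bodies converge to a convex body, and that uniformly bounded densities and responses on them converge almost everywhere. By dominated convergence, masses and moments converge on intersections with finitely many converging half-spaces. This has the following consequence.

(L) *If $\beta$-balanced splits achieve $1-o(1)$ times the maximal impurity decrease, then a subsequence converges to a $\beta$-balanced optimal split of the limit.*

Indeed, the hyperplanes meet a bounded set, so a subsequence converges. Their impurity decreases converge, and so do those of any fixed competitor through the interior of the limit body.

*Proof of Lemma 2.5.* In normalized coordinates, a half-space $H$ of mass $\pi$ has
$$\frac{\Delta}{V(A)}=\frac{\big(\int_Hg_A\rho_A\big)^2}{\pi(1-\pi)}.$$
If no $\lambda$ existed, some limit $(K,g,w)$ would satisfy $\int_{H\cap K}gw=0$ for every half-space $H$. The Cramér–Wold theorem would give $g=0$, contradicting unit variance.

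For balance, note that $|\int_Hg_A\rho_A|\le C_0\min\{\pi,1-\pi\}$. Hence $\Delta/V(A)\le2C_0^2\min\{\pi,1-\pi\}$, and we may take $\beta=\lambda/(4C_0^2)$. ∎

## Appendix C: Proof of the counting lemma

*Proof of Lemma 3.3.* Ignore cells with $V=0$. Call a cell *slender* if $\chi\le\chi_0$, and *regular* otherwise.

**Step 1: Regular cells.** A regular cell with $V\in[v,2v)$ has mass at least $\chi_0v^p$. Each level multiplies $V$ by at most $1-\lambda/2$, so a point lies in at most $1+2/\lambda$ such cells. There are therefore at most $Cv^{-p}$ of them.

**Step 2: Marked cells.** The *successors* of a regular cell are its children. The successors of a slender cell are the cells at the level supplied by Definition 3.2. Mark the root and, recursively, the successors of marked cells.

A cell with $V\ge\delta$ lies fewer than $J$ levels below a marked cell with $V\ge\delta$. Up to a factor $M^J$, it suffices to count the latter.

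**Step 3: Runs of slender cells.** Choose $q\in(0,p)$ so close to $p$ that $M^{J(1-q/p)}2^{-q/p}\le3/4$. By Hölder's inequality, the successors $B$ of a slender cell $A$ satisfy
$$\sum_BV(B)^q\le\tfrac34V(A)^q .$$
The *run* of a marked cell $A$ consists of $A$ and all cells reached from it by successor steps out of slender cells. The sum of $V^q$ over the run is at most $4V(A)^q$. So the run contains at most $4(V(A)/\delta)^q$ cells with $V\ge\delta$.

Every marked cell belongs to the run of the root or of a child of a regular cell. By Step 1, the number of marked cells with $V\ge\delta$ is at most
$$4\Big(\frac{V(\Omega)}\delta\Big)^q+4M\sum_{\substack{A\text{ regular}\\V(A)\ge\delta}}\Big(\frac{V(A)}\delta\Big)^q\lesssim\delta^{-q}+\sum_{i\ge0}(2^i\delta)^{-p}2^{iq}\lesssim\delta^{-p}.\qquad∎$$

## Appendix D: Proof of self-correction in the plane

### D.1 Optimal splits in ridge models

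Use coordinates $(s,t)$ in the plane. The *range* of a set is its projection to the $s$-axis, and its *length* is the length of that projection. A line is *vertical* if $s$ is constant on it, and *tilted* otherwise.

A *ridge model* consists of a convex body $K$ with range $[a,b]$, a probability density on $K$ proportional to a positive continuous function $w(s)$, and a response $G(s)$. We require, for some $m$, that
$$G\in C^m[a,b]\qquad\text{and}\qquad\sum_{j=1}^m|G^{(j)}|>0\ \text{ on }[a,b].$$
By Taylor's theorem, $G'$ and each function $G-\theta$ have finitely many zeros. Some vertical split has positive impurity decrease, so the children of an optimal split have different means.

The maps $(s,t)\mapsto(s,\alpha_1t+\alpha_2s+\alpha_3)$ with $\alpha_1\ne0$ preserve ridge models and optimal splits. To *standardize* a body, we use such a map to put a leftmost and a rightmost point on $t=0$ and to make $\max|t|=1$. A standardized body of length $\ell$ contains a triangle of area $\ell/2$.

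**Lemma D.1 (Tilted optimal splits).** Suppose an optimal split of a ridge model is tilted. Let its chord in $K$ have range $[s_0,s_1]$, and let $\theta$ be the midpoint of the two child means. Then
$$\int_{s_0}^{s_1}(G-\theta)\,\phi\,w\,ds=0\qquad\text{for every affine function }\phi(s).\tag{4}$$
Moreover, $s_0>a$.

*Proof.* We may assume that the line is $t=0$, and that the means above and below it satisfy $\mu_+>\mu_-$. Put $\psi=G-\theta$.

Rotate the line slightly about the boundary point $(s_1,0)$. A slightly rotated line still meets the interior of $K$ to the left of this point, so it does not meet $K$ to the right of it. The two directions of rotation therefore transfer exactly the wedges
$$W_\pm=K\cap\{0<\pm t<\varepsilon(s_1-s)\}$$
to the opposite child.

If the old means are kept as predictions, transferring $W_\pm$ changes the squared error by a positive multiple of $\pm\int_{W_\pm}\psi w$. By optimality, this change is nonnegative. It cannot be zero: in that case $W_\pm$ would have mean $\theta\ne\mu_\pm$, and refitting the means would strictly reduce the error. Thus, for small $\varepsilon>0$,
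$$\int_{W_+}\psi w>0>\int_{W_-}\psi w.\tag{5}$$

Compare the wedges with the triangles $U_\pm=\{s_0\le s\le s_1,\ 0<\pm t<\varepsilon(s_1-s)\}$. The open chord is interior to $K$. By convexity, for any fixed $s'>s_0$ and small $\varepsilon$, the set $U_\pm\cap\{s\ge s'\}$ lies in $K$. By compactness, the range of $W_\pm\setminus U_\pm$, if nonempty, also shrinks to $s_0$. Hence $W_\pm$ and $U_\pm$ differ by area $o(\varepsilon)$.

Dividing (5) by $\varepsilon$ gives (4) for $\phi=s_1-s$. Rotating about the other endpoint gives it for $\phi=s-s_0$, and so for all affine $\phi$.

Now suppose $s_0=a$. Then $W_\pm\subset U_\pm$, and (4) gives
$$\int_{W_\pm}\psi w=-\int_{U_\pm\setminus W_\pm}\psi w .$$
The function $\psi$ has constant sign immediately to the right of $s_0$. For small $\varepsilon$, the two integrals are therefore both nonnegative or both nonpositive. This contradicts (5). ∎

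**Lemma D.2 (Even powers).** If $w$ is constant and $G(s)=s^k$ with $k\ge2$ even, then every optimal split is vertical.

*Proof.* Suppose a tilted split is optimal. Taking $\phi=s-(s_0+s_1)/2$ in (4) shows that $s_0=-s_1$. Rescale so that $s_1=1$. Taking $\phi=1$ gives $\theta=1/(k+1)$.

Let the children have means $\theta-D$ and $\theta+D$, with $D>0$, and masses $\pi$ and $1-\pi$ respectively. The impurity decrease is $4\pi(1-\pi)D^2$. We construct a better vertical split.

Each child is convex and contains the chord, so its density of $s$ is concave on $[-1,1]$. Its density $q$ of $|s|$ is therefore concave and nonincreasing on $[0,1]$.

**Step 1: The child with the lower mean.** By concavity, $q(s)/(1-s)$ is nondecreasing on $[0,1)$. Hence $|s|$ stochastically dominates the law with density $2(1-s)$ on $[0,1]$. That law has $k$th moment $2\theta/(k+2)$, so
$$D\le\frac{k\theta}{k+2}.\tag{6}$$

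**Step 2: The child with the higher mean.** Here the law of $|s|$ is a mixture of uniform laws on intervals $[0,r]$ and point masses at values $r\ge1$. Put $u=(k+1)/(k+2)$ and $y=u^k$. Each component satisfies
$$\mathbb E(s^k-y)_+\ge(1-u^{k+1})\,\mathbb Es^k-y(1-u).$$
For a uniform law, the right side equals $\mathbb E[(s^k-y)\mathbf 1\{|s|>ur\}]$. For a point mass, the left side exceeds the right by $u^{k+1}(r^k-1)\ge0$.

The inequality passes to the mixture. Since $1-u=\theta u$ and $u^{k+1}\le27/64$, the mean $R$ of $(s^k-y)_+$ in this child satisfies
$$R\ge(1-2u^{k+1})\theta+(1-u^{k+1})D\ge\frac{10\theta+37D}{64}.\tag{7}$$

**Step 3: Two numerical inequalities.** We claim that
$$y>\theta+D\qquad\text{and}\qquad(y-\theta+D)R>2D^2.\tag{8}$$

For $k=2$, (6) gives $D\le1/6$. Then $y-\theta=11/48\ge11D/8$, and (7) gives $R\ge57D/64$. The product in (8) is at least $\frac{1083}{512}D^2$.

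For $k\ge4$ we have $y-\theta\ge2D$. Indeed, when $k=4$, we have $\theta+2D\le7/15<625/1296=y$. When $k\ge6$, we have $\theta+2D\le5/14<1/e<y$. Also $\theta\ge D$, so $R\ge47D/64$. The product in (8) is at least $\frac{141}{64}D^2$.

**Step 4: A better split.** The overall mean is $\mu=\theta+D-2\pi D$. By (8), $y-\mu\ge\pi(y-\theta+D)>0$.

On one of the tails $\{s>u\}$ and $\{s<-u\}$, the integral of $s^k-y$ against the probability density is at least $(1-\pi)R/2$. Predict $2y-\mu$ on that tail and $\mu$ elsewhere. Relative to the constant prediction $\mu$, the squared error falls by $4(y-\mu)$ times that integral. This is at least
$$2\pi(1-\pi)(y-\theta+D)R>4\pi(1-\pi)D^2,$$
which contradicts optimality. ∎

### D.2 Greedy trees in ridge models

**Lemma D.3 (Finitely many tilted splits).** In a ridge model, consider an infinite binary tree whose splits are all optimal and $\beta$-balanced. Only finitely many of its splits are tilted, and
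$$\sum_{B\text{ at level }j}V(B)^{3/7}\longrightarrow0\qquad\text{as }j\to\infty.$$

*Proof.* We identify cells with their closures.

**Step 1: Lengths tend to zero.** Suppose the ranges along a path $A_0\supset A_1\supset\cdots$ decrease to $[a',b']$ with $a'<b'$. Let $c_i$ be the left end of the range of the chord that splits $A_i$. We claim that $\liminf c_i=a'$.

Otherwise there are $\varepsilon>0$ and $i_0$ with $c_i\ge a'+\varepsilon$ for all $i\ge i_0$. The convex set $A_i\cap\{s<a'+\varepsilon\}$ then misses the splitting line and meets $A_{i+1}$, so it is contained in $A_{i+1}$. A fixed set of positive mass thus lies in every $A_i$. This contradicts balance, which forces the masses to zero.

Standardize the $A_i$ and pass to a subsequence with $c_i\to a'$. By Blaschke's theorem and (L), we obtain a ridge model with range $[a',b']$ and a balanced optimal split whose chord reaches $s=a'$. The vertical line $s=a'$ is not balanced, so this split is tilted. That contradicts Lemma D.1.

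Lengths therefore tend to zero along every path. By König's lemma, the maximal length $\ell_j$ at level $j$ tends to zero.

**Step 2: Short cells are split vertically.** Suppose there are cells with tilted splits and lengths tending to zero. By (4), $G$ is not monotone on the range of any of their chords. It has finitely many local extrema, so we may assume that these ranges all contain the same interior extremum $s^*$. Near it,
$$G(s)-G(s^*)=c\,(s-s^*)^k(1+o(1))$$
with $c\ne0$ and $k$ even.

Move $s^*$ to zero, rescale each cell to length one, standardize it, and rescale the response. Along a subsequence we obtain a limit with constant density and response $s^k$. By (L) and Lemma D.2, the limiting split is vertical.

The ranges of the rescaled chords then shrink to $\{0\}$, and (4) with $\phi=1$ shows that the rescaled values of $\theta$ tend to zero. But these values converge to the midpoint of two positive means of $s^k$, a contradiction.

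**Step 3: Sum over strips.** By Steps 1 and 2, all splits from some level $j_0$ onward are vertical. Later cells are vertical strips of the $2^{j_0}$ cells at that level. A strip of length $\ell$ has mass $O(\ell)$ and oscillation $O(\ell)$, so its $V$ is $O(\ell^3)$. The lengths at level $j\ge j_0$ sum to at most $2^{j_0}(b-a)$. The sum in the statement is therefore $O(\ell_j^{2/7})$. ∎

### D.3 Proof of Lemma 3.4

Suppose the lemma fails. Then for each $i\ge2$ there is a cell $A_i$ with $\chi(A_i)\le1/i$, and a $(1/i)$-greedy tree rooted at it, such that
$$\sum_{B\text{ at level }j}\big(V(B)/V(A_i)\big)^{3/7}>\tfrac12\qquad\text{for all }1\le j\le i.\tag{9}$$

**Step 1: The limit is a ridge model.** Let $l_i\ge h_i$ be the semi-axes of the John ellipse of $A_i$, and put $\tau_i=\tau(A_i)$. Choose the normalizing map so that $s$ corresponds to the long axis, and pass to a limit $(K,g,w)$. Since $P(A_i)\asymp l_ih_i$, equation (1) gives
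$$\frac{l_i^2}{\tau_i}\left(\frac{h_i}{\tau_i}\right)^2\longrightarrow0 .$$
The $\tau_i$ are bounded, and along a subsequence one of the two factors tends to zero.

If $h_i/\tau_i\to0$, then $\partial_tg_{A_i}\to0$ and $h_i\to0$. Both $g$ and $w$ then depend on $s$ alone. If $l_i^2/\tau_i\to0$, then $\nabla^2g_{A_i}\to0$ and $l_i\to0$. In this case $g$ is affine and $w$ is constant, so after a rotation they again depend on $s$ alone.

Write $g=G(s)$. Since $\mathbb B\subset K\subset2\mathbb B$, any two interior values of $s$ are attained on a segment in the interior of $K$ whose unit direction has $s$-component at least $1/4$. The last claim of Lemma 2.4 passes to the limit. It shows that the values of $\sum_{j=1}^m(G^{(j)})^2$ at any two interior points are comparable. As $G$ is not constant, this sum is bounded away from zero, up to the endpoints by continuity. So the limit is a ridge model.

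**Step 2: The limit tree.** By Lemma 2.5, all splits in the trees are $\beta$-balanced. Apply (L) one level at a time and take a diagonal subsequence. Each limiting cell has positive mass and positive variance, so the corresponding cells are indeed split for large $i$.

We obtain an infinite tree of optimal, $\beta$-balanced splits in the ridge model. By (9), its sum of $V^{3/7}$ is at least $1/2$ at every level. This contradicts Lemma D.3. ∎

## Appendix E: Proof of the approximation lemma

*Proof of Lemma 4.2.* Constants here depend only on $d$ and $C_0$. Put $h=L^{-3}$. We cut in three stages, each of which can be carried out by recursive hyperplane splits.

**Step 1: Cubes.** Cut $K$ by a grid of cubes of side $L^{-2}$. In each nonempty piece $Q$, fix a point, and let $a$ and $S$ be the gradient and Hessian of $g$ there. Throughout $Q$, the gradient and Hessian differ from $a$ and $S$ by $O(L^{-2})$.

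Choose an orthonormal basis such that $a=|a|e_1$ and the quadratic form $S$ is diagonal on $e_1^\perp$, with entries $\kappa_2,\dots,\kappa_d$. At the chosen point, $|\mathcal H_g|=|a|^2\prod_i|\kappa_i|$. After relabeling, either $|a|\le L^{-2}$ or $|\kappa_2|\le L^{-2}$.

**Step 2: Boxes.** Cut $Q$ by a grid in this basis. If $|a|\le L^{-2}$, use side lengths $(h,\dots,h)$. Otherwise use $(h/L,\,Lh,\,h,\dots,h)$. Each box has volume $h^d$ and diameter $O(L^{-2})$, so there are $O(h^{-d})$ pieces in total.

Let $z$ be the difference of two points of one piece. In either case,
$$|z|\lesssim Lh,\qquad|a\cdot z|\lesssim h/L,\qquad|z^\top Sz|\lesssim h^2 .$$
In the second case, the last bound holds because the only terms involving $z_2$ are $2S_{12}z_1z_2$ and $\kappa_2z_2^2$. It follows that at every point of the piece,
$$|\nabla g\cdot z|\lesssim h/L,\qquad|z^\top\nabla^2g\,z|\lesssim h^2 .$$

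**Step 3: Slabs.** On each piece, $g$ is within $O(h^2)$ of an affine Taylor polynomial that varies by $O(h/L)$. Cut along level sets of this polynomial at increments of $h^2$. This produces $O(1+1/(Lh))=O(L^2)$ slabs, on each of which $g$ varies by $O(h^2)=O(L^{-6})$. The total number of pieces is $O(L^{3d+2})$. ∎

## Appendix F: Proofs for the sufficient conditions

*Proof of Proposition 5.1.* (i) We use a Noetherian argument of the kind found in Françoise and Yomdin (1997). The functions $h_j(x,v)=\partial_v^jf(x)$ are analytic in $(x,v)$. The ring of analytic germs at a point is Noetherian. So near any point of $\Omega\times S^{d-1}$ there is an identity
$$h_{k+1}=\sum_{j=1}^ka_jh_j$$
for some $k$, with analytic coefficients.

Applying $v\cdot\nabla_x$ repeatedly gives such an identity for every larger $k$ on the same neighborhood. Cover $\Omega\times S^{d-1}$ by finitely many relatively compact open subsets of these neighborhoods, and take $m\ge2$ at least as large as each $k$. The coefficients are bounded on these sets, which gives $\Lambda$.

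(ii) By compactness, $\sum_{j=1}^m|\partial_v^jf|$ is bounded below and $|\partial_v^{m+1}f|$ is bounded above.

(iii) Let $\nu$ be the dimension of the space of polynomials of degree at most $2d$. For $x$ near $\Omega$ and $v\in S^{d-1}$, the map
$$(x,v,q)\mapsto\big(\partial_v^j(f_0+q)(x)\big)_{j=1}^{2d}$$
is $C^1$, and its derivative in $q$ is onto. Its zero set is a $C^1$ manifold of dimension $(2d-1)+\nu-2d=\nu-1$. The projection of this manifold to the space of polynomials is therefore null. Outside that projection, (ii) applies with $m=2d$. ∎

## Appendix G: Proof of the lower bounds

*Proof of Theorem 6.1.* If $f$ or one of its first partial derivatives vanishes on an open set, then so does $\mathcal H_f$. We can therefore choose a closed axis-aligned cube $Q\subset\Omega$ on which $|\mathcal H_f|$, $|f|$ and all $|\partial_jf|$ are bounded away from zero.

Let $A\subset Q$ be convex with positive mass. Then $f$ is not constant on $A$. Lemma 2.4 bounds $|\mathcal H_{g_A}|$, so (2) gives $\chi(A)\lesssim1$. Equivalently, $V(A)\gtrsim P(A)^{1+4/(d+1)}$.

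If $A$ is an axis-aligned box, its longest side is at least $cP(A)^{1/d}$. The derivative of $f$ along that side has constant sign and is bounded away from zero, so $V(A)\gtrsim P(A)^{1+2/d}$.

In both settings, every cell $A$ of the partition therefore satisfies
$$V(A\cap Q)\gtrsim a_A^{1+\gamma},\qquad a_A=P(A\cap Q).\tag{10}$$
Since $\sum_Aa_A=P(Q)$, Jensen's inequality proves (i).

For (ii), condition on the partition, and let $n_A$ be the number of averaging points in $A$. If $P(A)\le1/n$, then $n_A=0$ with probability at least $1/4$. The prediction is then zero, so the expected loss on $A$ is at least $ca_A$. If $P(A)>1/n$, then by Cauchy–Schwarz the expected loss on $A$ is at least
$$P(A)\,\sigma_0^2\;\mathbb E\Big[\frac{\mathbf 1\{n_A>0\}}{n_A}\Big]\ge P(A)\,\sigma_0^2\,\frac{\Pr\{n_A>0\}^2}{nP(A)}\ge\frac cn .$$

Together with (10), this shows that the expected loss on $A$ is at least
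$$c\max\big\{a_A^{1+\gamma},\ \min(a_A,1/n)\big\}\ge c\,a_A\,n^{-\gamma/(1+\gamma)}.$$
Summing over the cells proves (ii). ∎
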